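# The Sharp Limit of Stability for Rank Functions and Other Additive Representations of Persistent Homology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, García-Redondo, Faugère, Henselman-Petrusek and Monod proved that persistent homology rank functions are stable in $L^2$ with Hölder exponent $1/2$. We determine the cost of improving this exponent with any additive representation, that is, one obtained by summing a vector over the bars. Consider barcodes in $[0,1]$ with at most $m$ bars, and additive $\alpha$-Hölder representations in $L^p$, $1\le p\le2$. We find, up to absolute constants, how far apart the best such representation can keep all pairs at bottleneck distance at least $\epsilon\le1/16$. The representation may depend on $\epsilon$ and $m$. In Hilbert space the answer is $\epsilon^\alpha$ for $\alpha\le1/2$, and $\epsilon^\alpha\max\{\epsilon,m^{-(2\alpha-1)/(2\alpha+2)}\}$ for $1/2<\alpha\le1$. The rank function lies exactly at this threshold. It dominates the bottleneck distance, and no additive Hilbert space representation that does so has a uniform stability bound of better order. Additive Lipschitz maps lose a factor $\max\{\epsilon,m^{-1/4}\}$, while nonadditive ones need only lose a constant. For direct sums of staircase modules generated in $[0,1]^n$, $n\ge2$, crossing the same threshold changes the best separation at interleaving distance $\epsilon$ from polynomial to $\exp(-\Theta(\epsilon^{1-n}))$.

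## 1 Introduction

Persistent homology summarizes a data set by a barcode, or equivalently a persistence diagram. Most statistical methods need this summary to be a vector, preferably in a Hilbert space. Two properties are then desirable. The vector should be *stable*, so that close diagrams give close vectors. It should also be *faithful*, so that distant diagrams give distant vectors.

The rank function is one of the oldest such representations, and it can be used directly in functional data analysis (Robins and Turner, 2016). Wang et al. (2023) justified its use in inference by proving stability in $L^p$ with Hölder exponent $1/p$, for $p=1,2$. They also showed that it is not Lipschitz in $L^2$. This looks like a defect that could be repaired. The rank function is a sum of indicator functions, one for each bar, and smoothing these indicators gives a Lipschitz representation. Several standard vectorizations are sums of this smoother kind.

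We show that every such repair loses faithfulness, and we determine how much. Our main theorem gives the optimal trade-off among all additive representations of bounded barcodes in $L^p$, $1\le p\le2$. It is sharp up to absolute constants in the resolution and in the number of bars. Nothing is lost up to the exponent $1/p$, and a polynomial loss begins immediately beyond it. In Hilbert space, with no bound on the number of bars, the best inverse exponent jumps from $1/2$ to $3/2$ as the stability exponent crosses $1/2$. In several parameters the loss beyond the threshold is exponential.

Section 2 gives definitions and reviews earlier work. Section 3 states the trade-off and the optimality of the bound of Wang et al. Section 4 treats the Lipschitz representations used in inference, and shows that additivity causes the loss. Section 5 concerns multiparameter persistence, and Section 6 lists remaining questions. The proofs are in Appendix A.

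## 2 Preliminaries: Representations of Persistent Homology

This section fixes notation and recalls the results against which ours should be compared.

### 2.1 Persistence Diagrams and Rank Functions

Let $\Omega=\{(b,d):0\le b\le d\le1\}$. A *diagram* is a finite multiset in $\Omega$, where points on the diagonal $b=d$ are ignored. Write $\mathcal D_m$ for the diagrams with at most $m$ points, and $\mathcal D=\mathcal D_\infty$ for all diagrams. For a vector $z$, $|z|$ denotes the $\ell^\infty$ norm. We identify multisets with their counting measures.

A matching of two diagrams pairs some of their points and sends the others to the diagonal. The *bottleneck distance* $d_B$ is the least possible value of the largest displacement $|z-w|$. The *Wasserstein distance* $W_q$ is the least possible value of $(\sum\|z-w\|_q^q)^{1/q}$.

**Definition 1** (Rank Function). The *rank function* of $D\in\mathcal D$ is
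$$\beta^D(x,y)=\#\{(b,d)\in D:\ b\le x,\ y<d\},\qquad x\le y .$$
Its $L^p$ norms are taken with respect to Lebesgue measure.

### 2.2 Additive Representations

For a vector-valued map $\Phi$ and a finite multiset $D$ in its domain, we write $\Phi(D)=\sum_{z\in D}\Phi(z)$. A target space $L^p$ may be taken over any measure space, so $p=2$ covers all real Hilbert spaces.

**Definition 2** (Additive Representation). An *additive representation* is a map $\Phi:\Omega\to L^p$ that vanishes on the diagonal, extended to $\mathcal D$ by summation. Its *modulus* is
$$\omega_\Phi(t)=\sup\{\|\Phi(z)-\Phi(w)\|_p:\ |z-w|\le t\}.$$
For $0<\alpha\le1$, we call $\Phi$ *$\alpha$-stable* if $\omega_\Phi(t)\le t^\alpha$ for all $t$.

These maps are also called linear representations (Divol and Lacombe, 2021). Summing over a matching shows that an $\alpha$-stable $\Phi$ satisfies, on $\mathcal D_m$,
$$\|\Phi(D)-\Phi(E)\|_p\le 2m\,d_B(D,E)^\alpha,\qquad \|\Phi(D)-\Phi(E)\|_p\le(2m)^{1-\alpha}W_1(D,E)^\alpha. \tag{2.1}$$
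Conversely, either inequality for $m=1$ implies that $\Phi/2$ is $\alpha$-stable.

The rank function is additive. Moving a bar from $z$ to $w$ changes its indicator on a set of area at most $\|z-w\|_1$. Hence $\beta/2$ is $1/p$-stable in $L^p$.

### 2.3 Stability and Faithfulness

**Stability of Rank Functions.** Skraba and Turner (2020) studied Lipschitz stability of rank functions in weighted norms. For unweighted norms, the result that we examine reads as follows in our setting.

**Theorem 3** (Wang et al., 2023). *Let $p\in\{1,2\}$, $D\in\mathcal D_m$ and $E\in\mathcal D$, with $W_1(D,E)\le1$. Then, for an absolute constant $C$,*
$$\|\beta^D-\beta^E\|_p\le C\,m^{1-1/p}\,W_1(D,E)^{1/p}.$$

**Earlier Lower Bounds.** Carrière and Bauer (2019) found obstructions to bi-Lipschitz embeddings of diagrams in Hilbert spaces. For a bounded number of points, Bate and Garcia Pulido (2024) gave a bi-Lipschitz embedding, and Mitra and Virk (2024) gave embeddings with explicit lower bounds. These maps are not additive, and their constants depend on $m$.

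Among additive constructions, the sliced Wasserstein distance is an $L^1$ norm with a lower bound polynomial in $1/m$ (Carrière et al., 2017). Bagchi et al. (2026) obtain a lower bound with polylogarithmic loss in $\ell^1$. Closest to our question is the work of Pegoraro (2026a), whose persistence spheres are additive and Lipschitz and have a Hölder-type inverse bound on compact sets. Pegoraro (2026b) finds sharp inverse bounds for particular kernel embeddings of probability measures.

These inverse bounds concern specific maps. We know of no earlier determination of the best bound among all additive maps of a given regularity.

## 3 Limits to $L^p$-Stability of Additive Representations

We measure faithfulness at one resolution at a time.

**Definition 4** (Separation). For a map $\Phi:\mathcal D\to L^p$, let
$$s_\Phi(\epsilon,m)=\inf\{\|\Phi(D)-\Phi(E)\|_p:\ D,E\in\mathcal D_m,\ d_B(D,E)\ge\epsilon\}.$$
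The *optimal separation* $S_{p,\alpha}(\epsilon,m)$ is the supremum of $s_\Phi(\epsilon,m)$ over all $\alpha$-stable additive representations in $L^p$ spaces.

### 3.1 Separation Under the Bottleneck Distance

For small $\epsilon$, moving one bar shows that $S_{p,\alpha}(\epsilon,m)\le\epsilon^\alpha$. Our main result determines the further loss caused by cancellation between bars.

**Theorem 5** (Optimal Separation). *There are absolute constants $c,C>0$ with the following property. Let $1\le p\le2$, $0<\alpha\le1$, $0<\epsilon\le1/16$ and $m\in\{1,2,\dots,\infty\}$.*

*(i) If $\alpha\le1/p$, then $c\,\epsilon^\alpha\le S_{p,\alpha}(\epsilon,m)\le\epsilon^\alpha$.*

*(ii) If $\alpha>1/p$, then*
$$c\le\frac{S_{p,\alpha}(\epsilon,m)}{\epsilon^\alpha\max\{\epsilon,m^{-\kappa}\}^{2-2/p}}\le C,\qquad\text{where }\ \kappa=\frac{\alpha p-1}{\alpha p+2p-2}.$$

**Remark 6.** The proof gives $c=10^{-7}$ and $C=40$, which we have not optimized. The diagrams that give the upper bound have only bars of length at least $1/2$. The loss is therefore not caused by points near the diagonal.

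For the upper bound, we place two interlocking combs at distance $\epsilon$ from each other. One diagram has one extra point on the first comb, and the other has one extra point on the second. This forces $d_B\ge\epsilon$. We then use many short displacements to imitate an even spreading of each extra point over its comb, after which the two contributions nearly cancel. The imitation has error of order $m^{1/p-\alpha}$ for fixed combs, which tends to zero exactly when $\alpha>1/p$.

For the lower bound, we use smoothed counts of points in small rectangles. Above the diagonal, these counts are the usual inclusion–exclusion differences of the rank function. The key step is an interpolation inequality for point sets (Lemma 16).

**Sources of the Method.** The sampling step is a version of Maurey's empirical method (Pisier, 1981). Its qualitative form is known in approximation theory: integer combinations of increments along a sufficiently regular curve approximate real combinations, while integer-valued functions in $L^2$ show that regularity is needed (see Borodin, 2014). Randomly translated grids are standard in transport problems (Indyk and Thaper, 2003). Reflection in the diagonal comes from Reininghaus et al. (2015). The comb construction and Lemma 16 are, to our knowledge, new.

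Combining resolutions gives the optimal exponent for a single representation.

**Corollary 7** (Jump of the Inverse Exponent). *Let $1\le p\le2$ and $0<\alpha\le1$. Consider the exponents $\gamma>0$ for which some $\alpha$-stable additive $\Phi$ in $L^p$ and some $c_0>0$ satisfy*
$$\|\Phi(D)-\Phi(E)\|_p\ge c_0\,d_B(D,E)^\gamma\qquad\text{for all }D,E\in\mathcal D .$$
*Their infimum is $\alpha$ if $\alpha\le1/p$, and $\alpha+2-2/p$ if $\alpha>1/p$.*

### 3.2 Optimality Under the 1-Wasserstein Distance

The following elementary estimate provides the benchmark. Its right-hand side is the $L^2$ bound of Theorem 3, restricted to $\mathcal D_m$.

**Proposition 8.** *For finite $m$ and $D,E\in\mathcal D_m$,*
$$d_B(D,E)\le\|\beta^D-\beta^E\|_2\le\sqrt{2m\,W_1(D,E)} .$$

No additive representation can keep the left-hand inequality and improve the order of the right-hand one. This remains true if $d_B$ is replaced by the smaller quantity $d_B^{3/2}$.

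**Theorem 9** (Optimality of the Rank Function Bound). *Let $\Phi$ be an additive representation in a Hilbert space. Suppose that, for some $c_0>0$,*
$$\|\Phi(D)-\Phi(E)\|\ge c_0\,d_B(D,E)^{3/2}\qquad\text{for all }D,E\in\mathcal D .$$
*Then there is $c_\Phi>0$ such that, for every integer $m\ge1$ and every $0<w\le1$, some $D,E\in\mathcal D_m$ satisfy*
$$W_1(D,E)\le w\qquad\text{and}\qquad\|\Phi(D)-\Phi(E)\|\ge c_\Phi\sqrt{mw}.$$

In other words, a faithful additive representation cannot improve the uniform bound $\sqrt{m\,W_1}$ even by a logarithm, or along a sequence of scales. No continuity of $\Phi$ is assumed.

## 4 Inference with Lipschitz Representations

### 4.1 Linear Processing of Rank Functions

Smoothing, weighting and projection onto a fixed basis are linear operations. Applied to rank functions, they give additive representations. Persistence images (Adams et al., 2017), the scale-space feature map (Reininghaus et al., 2015) and persistence spheres are also additive. By (2.1) and its converse, the case $p=2$, $\alpha=1$ of Theorem 5 has the following form.

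**Corollary 10.** *Let $0<\epsilon\le1/16$ and $1\le m\le\infty$. Every additive Hilbert space representation that is $1$-Lipschitz for $W_1$ satisfies*
$$s_\Phi(\epsilon,m)\le80\,\epsilon\max\{\epsilon,m^{-1/4}\}.$$
*For each $\epsilon$ and $m$, some such representation attains this bound up to an absolute constant.*

The best margin of a hyperplane between two vectors is half their distance. Thus rank functions separate any two diagrams at bottleneck distance at least $\epsilon$ with margin at least $\epsilon/2$. After any linear processing that makes them $1$-Lipschitz, some such pair with $O(\epsilon^{-4})$ bars has margin $O(\epsilon^2)$.

### 4.2 The Role of Additivity

The loss does not come from the metric geometry of diagrams alone.

**Proposition 11.** *For each $\epsilon>0$ there is a map $\Psi$ from $\mathcal D$ to a Hilbert space, not additive, such that*
$$\|\Psi(D)-\Psi(E)\|\le W_2(D,E)\le W_1(D,E)\qquad\text{and}\qquad s_\Psi(\epsilon,\infty)\ge\epsilon/7 .$$

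Requiring a Lipschitz representation to be additive therefore costs a factor of order $\min\{1/\epsilon,m^{1/4}\}$. The map $\Psi$ sends a diagram to the square root of the density of a random perturbation of it. A similar device is used to embed flat tori (Agarwal et al., 2020).

## 5 Additive Representations in Multiparameter Persistent Homology

Let $n\ge2$ and $\mathbf 1=(1,\dots,1)\in\mathbb R^n$. For a persistence module $M$ over $\mathbb R^n$, write $M[s](x)=M(x+s\mathbf 1)$. An *$s$-interleaving* is a pair of morphisms $M\to N[s]$ and $N\to M[s]$ whose composites are the structure maps. The *interleaving distance* $d_I(M,N)$ is the infimum of such $s$ (Lesnick, 2015).

Lower bounds for a multiparameter vectorization were given by Majhi et al. (2026) under a coherence condition that limits cancellation. We study the unrestricted worst case on a simple class of modules.

**Definition 12** (Staircase Modules). A *staircase* is the set $U$ of points of $\mathbb R^n$ that dominate at least one member of a nonempty finite set of *generators* in $[0,1]^n$. The module $\mathbb I[U]$ is the ground field on $U$ and zero elsewhere, with identity maps within $U$.

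An additive representation now sends a finite sum $\bigoplus_i\mathbb I[U_i]$ to $\sum_i\Phi(U_i)\in L^p$. It is *$\alpha$-stable* if $\|\Phi(U)-\Phi(V)\|_p\le\rho(U,V)^\alpha$, where
$$\rho(U,V)=d_I(\mathbb I[U],\mathbb I[V])=\min\{s\ge0:\ U+s\mathbf 1\subset V,\ V+s\mathbf 1\subset U\}\le1 .$$
Define $S^{(n)}_{p,\alpha}(\epsilon)$ as in Definition 4, using $d_I$ and all finite direct sums of staircase modules.

**Theorem 13** (Polynomial Versus Exponential Separation). *Fix $n\ge2$, $1<p\le2$ and $0<\alpha\le1$. There are $c,C>0$, depending on these parameters, such that the following hold for all sufficiently small $\epsilon$.*

*(i) If $\alpha\le1/p$, then $c\,\epsilon^{n\alpha}\le S^{(n)}_{p,\alpha}(\epsilon)\le\epsilon^\alpha$.*

*(ii) If $\alpha>1/p$, then $\exp(-C\epsilon^{1-n})\le S^{(n)}_{p,\alpha}(\epsilon)\le\exp(-c\,\epsilon^{1-n})$.*

The upper bound in (ii) also applies to additive representations of any larger class of modules, provided they are $\alpha$-stable on staircases. The representation in (i) is not the rank invariant. Like the rank invariant, however, it is a sum of indicator functions, up to normalization.

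## 6 Discussion

The exponent $1/p$ in the stability theorem for rank functions is the largest at which an additive representation in $L^p$, $1\le p\le2$, can avoid a loss through cancellation. Beyond it, we have found the order of the loss for bounded barcodes, and the order of its logarithm for sums of staircase modules.

These are worst-case statements, and smoothing may still help on a particular data distribution. The representations that attain Theorem 5 depend on $\epsilon$ and $m$. Our way of combining resolutions loses a logarithmic factor, so Corollary 7 does not say when its infimum is attained. We have also not determined the exact power of $\epsilon$ in Theorem 13(i).

## Appendix A: Proofs

Throughout, $1\le p\le2$ and $\theta=2-2/p\in[0,1]$.

### A.1 The Comb Construction

For $f_j\in L^p$ and independent uniform signs $\zeta_j$, Jensen's inequality gives
$$\mathbb E\Big\|\sum_j\zeta_jf_j\Big\|_p^p\le\int\Big(\sum_jf_j^2\Big)^{p/2}\le\sum_j\|f_j\|_p^p. \tag{A.1}$$
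Let $\xi_1,\dots,\xi_J$ be independent, finitely valued random vectors of norm at most $R$, and let $\xi_j'$ be independent copies. The differences $\xi_j-\xi_j'$ are symmetric, so Jensen's inequality and (A.1) give
$$\mathbb E\Big\|\sum_j(\xi_j-\mathbb E\xi_j)\Big\|_p^p\le\mathbb E\Big\|\sum_j(\xi_j-\xi_j')\Big\|_p^p\le J(2R)^p. \tag{A.2}$$

**Lemma 14.** *Let $\ell\ge2$ and $k,J\ge1$ be integers, let $\epsilon>0$, and put $Z=[0,4k\epsilon]^\ell$. Let $\Phi:Z\to L^p$ have modulus $\omega$. Then there are sets $A,B\subset Z$ at distance at least $\epsilon$, and multisets $D,E$ in $A\cup B$ with $2J+1$ points each, such that $D(A)=J+1$, $E(A)=J$ and*
$$\|\Phi(D)-\Phi(E)\|_p\le k^{-\ell(1-1/p)}\,\omega(\epsilon)+4J^{1/p}\,\omega(6k\epsilon/J).$$

*Proof.* By scaling, assume $\epsilon=1$. Let
$$G=\{1,3,\dots,2k-1\}\times\{1,5,\dots,4k-3\}\times\{1,\dots,k\}^{\ell-2}.$$
The $k^\ell$ pairs $\{v,v+e_1\}$, $v\in G$, are disjoint. By (A.1), we can name the two members of each pair $a_v$ and $b_v$ so that
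$$\Big\|k^{-\ell}\sum_{v\in G}\big(\Phi(a_v)-\Phi(b_v)\big)\Big\|_p\le k^{-\ell(1-1/p)}\,\omega(1). \tag{A.3}$$

Define the following subsets of $Z$:
$$A=\{x_1=0\}\ \cup\ \{x_1\le2k,\ x_2\in4\mathbb Z\}\ \cup\ \bigcup_v[a_v-e_2,a_v],$$
$$B=\{x_1=2k+1\}\ \cup\ \{1\le x_1\le2k+1,\ x_2\in4\mathbb Z+2\}\ \cup\ \bigcup_v[b_v,b_v+e_2].$$
We call the three parts the spine, the teeth and the stubs. Neither spine meets the other set, since $x_1\ge1$ on $B$ and $x_1\le2k$ on $A$. Off the spines, $x_2\in4\mathbb Z+[0,1]$ on $A$ and $x_2\in4\mathbb Z+[1,2]$ on $B$. There, values in $4\mathbb Z+1$ occur only at the points $a_v$ and $b_v$, which are all distinct. Thus $A$ and $B$ are disjoint. Both are unions of products of closed intervals with integer endpoints, so their distance is at least $1$.

Put $a_*=0$ and $b_*=(2k+1)e_1$. Each $a_v$ is joined to $a_*$ within $A$ by three segments, in the spine, a tooth and a stub. Their $\ell^\infty$ lengths are at most $4k-2$, $2k$ and $1$. The same holds for $b_v$ and $b_*$ within $B$. Subdividing these paths gives points
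$$a_*=a_v^0,\dots,a_v^J=a_v\ \text{ in }A,\qquad b_*=b_v^0,\dots,b_v^J=b_v\ \text{ in }B,$$
with consecutive points at distance at most $6k/J$.

Choose $u_1,\dots,u_J$ independently and uniformly in $G$, and form the multisets
$$D=\{a_*\}+\sum_{j=1}^J\{a_{u_j}^{j},\,b_{u_j}^{j-1}\},\qquad E=\{b_*\}+\sum_{j=1}^J\{a_{u_j}^{j-1},\,b_{u_j}^{j}\}.$$
Every outcome has the required counts. Moreover, $\Phi(D)-\Phi(E)=\Phi(a_*)-\Phi(b_*)+\sum_j\xi_j$, where
$$\xi_j=\Phi(a_{u_j}^j)-\Phi(a_{u_j}^{j-1})-\Phi(b_{u_j}^j)+\Phi(b_{u_j}^{j-1}).$$
The $\xi_j$ are independent and have norm at most $2\omega(6k/J)$. The expectation of $\Phi(D)-\Phi(E)$ telescopes to the vector in (A.3). By (A.2), some outcome lies within $4J^{1/p}\omega(6k/J)$ of this expectation. ∎

*Proof of the upper bounds in Theorem 5.* Let $\Sigma=[0,\frac14]\times[\frac34,1]$. Its points are at distance at least $1/4$ from the diagonal. Two one-point diagrams in $\Sigma$ at distance $\epsilon$ show that $S_{p,\alpha}(\epsilon,m)\le\epsilon^\alpha$.

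If $k\le1/(16\epsilon)$, apply Lemma 14 with $\ell=2$ to a translate of $Z$ inside $\Sigma$. A matching of cost less than $\epsilon$ would send the $J+1$ points of $D$ in $A$ injectively to the $J$ points of $E$ in $A$. Hence $d_B(D,E)\ge\epsilon$. Every additive representation therefore satisfies
$$s_\Phi(\epsilon,2J+1)\le k^{-\theta}\,\omega_\Phi(\epsilon)+4J^{1/p}\,\omega_\Phi(6k\epsilon/J). \tag{A.4}$$

Let $\Phi$ be $\alpha$-stable with $\alpha>1/p$. Since $s_\Phi$ is nonincreasing in $m$, it suffices to treat finite $m$. Put $L=\min\{1/\epsilon,m^\kappa\}$. We must show that $s_\Phi(\epsilon,m)\le40\,\epsilon^\alpha L^{-\theta}$. For $L<16$ this follows from the one-point bound.

For $L\ge16$ we have $m\ge16$. Take $k=\lfloor L/16\rfloor\ge L/32$ and $J=\lfloor(m-1)/2\rfloor\ge m/4$. Then (A.4) gives
$$s_\Phi(\epsilon,m)\le32\,\epsilon^\alpha L^{-\theta}+8\,\epsilon^\alpha L^\alpha m^{1/p-\alpha}.$$
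The inequality $L\le m^\kappa$ is equivalent to $m^{1/p-\alpha}\le L^{-\alpha-\theta}$, which completes the bound. ∎

### A.2 Optimal Representations

Two finite multisets in a metric space are *$r$-matched* if some bijection between them moves every point by at most $r$. No diagonal is involved in this notion.

**Lemma 15.** *To each point $z$ of a metric space assign a probability density $g(z)$ on a fixed measure space. Suppose that $g(z)g(w)=0$ almost everywhere whenever $z$ and $w$ are at distance greater than $r$. If $\mu$ and $\nu$ are not $r$-matched, then $\|g(\mu)-g(\nu)\|_1\ge1$.*

*Proof.* We may assume that $\mu$ has at least as many points as $\nu$. By Hall's marriage theorem, there is a submultiset $H$ of $\mu$ such that at most $\#H-1$ points of $\nu$ lie within distance $r$ of $H$. On the set $\bigcup_{z\in H}\{g(z)>0\}$, the integral of $g(\mu)$ is at least $\#H$, and that of $g(\nu)$ is at most $\#H-1$. ∎

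Let $\chi_{s,t}$ be the indicator of $[-s/2,s/2]\times[-t/2,t/2]$. Put $\chi=\chi_{1,1}$ and $\Lambda=\chi*\chi$, so that $\Lambda$ is a probability density supported in $[-1,1]^2$. Let $\lambda$ be Lebesgue measure on $(0,1)$ plus a unit mass at $1$. For a finite signed measure $\sigma$ on $\mathbb R^2$, define
$$T(s,t)=\|\sigma*\chi_{s,t}\|_1,\qquad\mathcal R(\sigma)=\iint T(s,t)\,d\lambda(s)\,d\lambda(t).$$

**Lemma 16.** *Let $\mu,\nu$ be finite multisets in $\mathbb R^2$ that are not $2$-matched, and let $\sigma=\mu-\nu$. For every real $k\ge1$,*
$$1\le k^\theta\,\|\sigma*\Lambda\|_p+\frac6k\,\mathcal R(\sigma).$$

*Proof.* Partition the plane into half-open squares of side $k$ by a uniformly translated grid. Let $N_t$ be the set of points within distance $t$ of a grid line. In some cell $Q$, the restrictions of $\mu$ and $\nu$ are not $2$-matched. Writing $\sigma_Q$ for the restriction of $\sigma$, Lemma 15 gives $\|\sigma_Q*\Lambda\|_1\ge1$.

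Outside $N_1$, the function $\sigma_Q*\Lambda$ equals $\sigma*\Lambda$ on $Q$ and vanishes off $Q$. By Hölder's inequality, this region contributes at most $k^\theta\|\sigma*\Lambda\|_p$.

Let $P=[-\frac12,\frac12]^2$. Since $\Lambda=\chi*\chi$, the remaining contribution satisfies
$$\int_{N_1}|\sigma_Q*\Lambda|\le\int_{N_{3/2}}|\sigma_Q*\chi|\le X:=\int_{N_{3/2}}\sum_{Q'}\big|\sigma\big(Q'\cap(x+P)\big)\big|\,dx,$$
where $Q'$ runs over all cells. Thus $1\le k^\theta\|\sigma*\Lambda\|_p+X$ for every position of the grid. It remains to show that $\mathbb EX\le6\mathcal R(\sigma)/k$.

Seen from any fixed $x$, the grid is again uniformly translated. By Tonelli's theorem,
$$\mathbb EX=\mathbb E\Big[1_{\{0\in N_{3/2}\}}\sum_{Q'}\int_{\mathbb R^2}\big|\sigma\big(x+(Q'\cap P)\big)\big|\,dx\Big].$$
The inner integral is $T(s,t)$, where $s,t$ are the side lengths of $Q'\cap P$.

Because $k\ge1$, almost surely at most one vertical grid line crosses $P$. One does so with probability $1/k$, at a uniform position. The same holds independently for horizontal lines. Also, $\mathbb P(0\in N_{3/2})\le6/k$. Separating the cases of no crossing, a vertical crossing only, a horizontal crossing only, and both, we obtain
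$$\mathbb EX\le\frac6kT(1,1)+\frac2k\int_0^1T(s,1)\,ds+\frac2k\int_0^1T(1,t)\,dt+\frac4{k^2}\int_0^1\!\!\int_0^1T(s,t)\,ds\,dt .$$
This is at most $6\mathcal R(\sigma)/k$. ∎

*Proof of the lower bounds in Theorem 5.*

**Removing the diagonal.** Put $r=\epsilon/3$, and write $\bar z$ for the reflection of $z$ in the diagonal. In each case below we construct a map $\psi:\mathbb R^2\to L^p$, depending only on $p,\alpha,\epsilon,m$, such that
$$\|\psi(z)-\psi(w)\|_p\le20\,|z-w|^\alpha. \tag{A.5}$$
Then
$$\Phi(z)=\frac{r^\alpha}{40}\big(\psi(z/r)-\psi(\bar z/r)\big)$$
is an $\alpha$-stable additive representation.

Let $D,E\in\mathcal D_m$ satisfy $d_B(D,E)\ge\epsilon$. Let $\mu$ and $\nu$ be the images of $D+\bar E$ and $E+\bar D$ under $z\mapsto z/r$. They lie in $[0,3/\epsilon]^2$ and have at most $4m$ points in total.

These multisets are not $2$-matched. Otherwise, undo the scaling and keep the pairs that join $D$ to $E$. Every other point of $D$ or $E$ is paired with a point across the diagonal, and so lies within $2r$ of the diagonal. This would give $d_B(D,E)\le2r<\epsilon$.

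Put $\sigma=\mu-\nu$ and $Y=\|\psi(\mu)-\psi(\nu)\|_p$. Then
$$\|\Phi(D)-\Phi(E)\|_p\ge\epsilon^\alpha\,Y/120. \tag{A.6}$$
We will repeatedly use the estimate
$$\|\chi_{s,t}(\cdot-v)-\chi_{s,t}\|_1\le2(s+t)|v|. \tag{A.7}$$

**The case $\alpha\le1/p$.** Take $\psi(z)=\chi(\cdot-z)$. With $h=|z-w|$, we have $\|\psi(z)-\psi(w)\|_p^p\le\min\{2,4h\}\le4h^{\alpha p}$, so (A.5) holds. The function $\sigma*\chi$ is integer-valued. Hence $Y^p\ge\|\sigma*\chi\|_1\ge1$ by Lemma 15. This proves (i).

**Smoothed rectangles.** From now on, $\alpha>1/p$. For $\tau>0$ and $s,t\in(0,1]$, let $\chi^\tau_{s,t}=\chi_{s,t}*(\tau^{-2}\chi_{\tau,\tau})$. This function takes values in $[0,1]$, and (A.7) gives
$$\|\chi^\tau_{s,t}-\chi_{s,t}\|_1\le2\tau. \tag{A.8}$$
For $h=|v|$, (A.7) also shows that $\chi^\tau_{s,t}(\cdot-v)-\chi^\tau_{s,t}$ has $L^1$ norm at most $4h$ and $L^\infty$ norm at most $\min\{1,4h/\tau\}$. Since $0<\alpha p-1\le p-1$,
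$$\|\chi^\tau_{s,t}(\cdot-v)-\chi^\tau_{s,t}\|_p^p\le4h\min\{1,4h/\tau\}^{p-1}\le(4h)^{\alpha p}\,\tau^{1-\alpha p}. \tag{A.9}$$
This applies in particular to $\Lambda=\chi^1_{1,1}$.

**The case $m^\kappa\ge1/\epsilon$, including $m=\infty$.** Take $\psi(z)=\Lambda(\cdot-z)$, which satisfies (A.5) by (A.9). The function $\sigma*\Lambda$ is supported in a square of side $3/\epsilon+2\le4/\epsilon$. Lemma 15 and Hölder's inequality give $1\le(4/\epsilon)^\theta Y$. Thus $Y\ge\epsilon^\theta/4$.

**The case $m^\kappa<1/\epsilon$.** Put $k=m^\kappa$ and $\tau=k/(768m)$. Define
$$\psi(z)=\Big(\Lambda(\cdot-z),\ \big(\tau^{\alpha-1/p}\chi^\tau_{s,t}(\cdot-z)\big)_{s,t}\Big)\in L^p(\mathbb R^2)\oplus_pL^p\big(\mathbb R^2\times(0,1]^2\big),$$
with the measure $\lambda\otimes\lambda$ on $(0,1]^2$. This measure has mass $4$. By (A.9), $\|\psi(z)-\psi(w)\|_p^p\le5(4|z-w|)^{\alpha p}$, so (A.5) holds.

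For every integer $j$ and every real $y$,
$$|j|\le4|y|^p+2|j-y|.$$
Indeed, if $|y|\ge|j|/2$, then $|j|\le|j|^p\le4|y|^p$. Otherwise $|j-y|\ge|j|/2$.

Apply this pointwise with $j=\sigma*\chi_{s,t}$ and $y=\sigma*\chi^\tau_{s,t}$. Since $\sigma$ has total variation at most $4m$, (A.8) gives
$$T(s,t)\le4\|\sigma*\chi^\tau_{s,t}\|_p^p+16m\tau .$$
Integrating in $s$ and $t$ yields $\mathcal R(\sigma)\le4\tau^{1-\alpha p}Y^p+64m\tau$. By Lemma 16 and the choice of $\tau$,
$$\frac12\le k^\theta Y+\frac{24}k\,\tau^{1-\alpha p}\,Y^p.$$
The definition of $\kappa$ gives $m^{\alpha p-1}=k^{\alpha p+\theta p}$. Therefore
$$\frac{\tau^{1-\alpha p}}k=(768m)^{\alpha p-1}k^{-\alpha p}\le768\,k^{\theta p}.$$
So $y=k^\theta Y$ satisfies $1/2\le y+18432\,y^p$. Either $y\ge1$ or $y^p\le y$, and in both cases $y\ge1/40000$. Thus $Y\ge m^{-\kappa\theta}/40000$.

Together with (A.6), the last two cases prove (ii). ∎

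### A.3 Consequences in One Parameter

*Proof of Corollary 7.* Let $\gamma_*$ be the claimed infimum. Theorem 5 says that $S_{p,\alpha}(\epsilon,\infty)$ is comparable to $\epsilon^{\gamma_*}$. Letting $\epsilon\to0$ excludes every $\gamma<\gamma_*$.

Conversely, for $j\ge4$ let $\Phi_j$ be the representation constructed above for $\epsilon=2^{-j}$ and $m=\infty$. The $\ell^p$ direct sum $\Phi=\bigoplus_{j\ge4}j^{-2}\Phi_j$ is additive and $\alpha$-stable. Given $D\ne E$, take the least $j\ge4$ with $2^{-j}\le d_B(D,E)$. Since $d_B\le1/2$ on $\mathcal D$, we have $2^{-j}\ge d_B(D,E)/8$. For each $\gamma>\gamma_*$ it follows that
$$\|\Phi(D)-\Phi(E)\|_p\ge c\,j^{-2}2^{-j\gamma_*}\ge c_\gamma\,d_B(D,E)^\gamma$$
with $c_\gamma>0$ independent of $D$ and $E$. ∎

*Proof of Proposition 8.* An optimal matching has at most $2m$ pairs $(z_i,w_i)$, counting those that use the diagonal. Hence
$$\|\beta^D-\beta^E\|_2\le\sum_i\|z_i-w_i\|_1^{1/2}\le\sqrt{2m\,W_1(D,E)}.$$

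For the other inequality, let $r>\|\beta^D-\beta^E\|_2$. Rank functions are integer-valued, so the set where they differ has area less than $r^2$. A uniform translate of $r\mathbb Z^2$ has fewer than one point in this set on average. Choose a translate with none.

Consider a cell $(x,x+r]\times(y,y+r]$ of this grid. If $x+r\le y$, the number of points of $D$ in the cell is
$$\beta^D(x+r,y)-\beta^D(x,y)-\beta^D(x+r,y+r)+\beta^D(x,y+r).$$
This equals the corresponding number for $E$, so we can match within the cell. Points in all other cells have $d-b<2r$, and we send them to the diagonal. Thus $d_B(D,E)\le r$. ∎

*Proof of Theorem 9.* Write $\omega=\omega_\Phi$. Suppose that $\omega(t_i)/\sqrt{t_i}\to0$ along a sequence $t_i\to0$. Fix $\epsilon\le1/16$, and apply (A.4) with
$$p=2,\qquad k=\lfloor1/(16\epsilon)\rfloor\ge1/(32\epsilon),\qquad J=\lceil1/t_i\rceil .$$
Since $6k\epsilon/J\le t_i$, the last term of (A.4) tends to zero as $i\to\infty$. Therefore
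$$c_0\,\epsilon^{3/2}\le s_\Phi(\epsilon,\infty)\le32\,\epsilon\,\omega(\epsilon).$$
Taking $\epsilon=t_i$ for large $i$ gives a contradiction.

Thus $\liminf_{t\to0}\omega(t)/\sqrt t>0$. As $\omega$ is nondecreasing, there is $c_1>0$ with $\omega(t)>c_1\sqrt t$ for all $t\in(0,1]$. Put $t=w/(2m)$, and choose $z,z'$ with $|z-z'|\le t$ and $\|\Phi(z)-\Phi(z')\|\ge c_1\sqrt t$. Let $D$ and $E$ consist of $m$ copies of $z$ and of $z'$, respectively. Then $W_1(D,E)\le2mt=w$ and $\|\Phi(D)-\Phi(E)\|\ge c_1\sqrt{mw/2}$. ∎

*Proof of Proposition 11.* Put $r=\epsilon/3$, and consider the probability density
$$g(x,y)=4r^{-2}\cos^2(\pi x/r)\cos^2(\pi y/r)\qquad\text{on }[-r/2,r/2]^2 .$$
Extended by zero, $\sqrt g$ is Lipschitz. Its two partial derivatives are orthogonal in $L^2$ and have norm $\pi/r$. Hence
$$\|\sqrt g(\cdot-v)-\sqrt g\|_2\le\frac\pi r\|v\|_2 .$$

Perturb each point of $D$ independently by a vector with density $g$, and delete the resulting points with $d-b\le r$. The outcome has a density $p_D$ on the space of finite multisets in the plane. The reference measure on $j$-point multisets is the image of Lebesgue measure on $(\mathbb R^2)^j$. Set $\Psi(D)=\frac r\pi\sqrt{p_D}$.

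A diagonal point is always deleted, so adding diagonal points does not change $p_D$. A matching therefore presents $p_D$ and $p_E$ as images, under one map, of the product densities $\prod_ig(\cdot-z_i)$ and $\prod_ig(\cdot-w_i)$. Squared Hellinger distance is subadditive over products and does not increase under measurable maps. It follows that
$$\|\Psi(D)-\Psi(E)\|^2\le\sum_i\|z_i-w_i\|_2^2,$$
which proves the Lipschitz bound.

Every outcome is within bottleneck distance $r$ of the original diagram. Indeed, surviving points move by at most $r/2$, and deleted bars had length at most $2r$. If $d_B(D,E)\ge\epsilon>2r$, the two laws are therefore mutually singular. In that case $\|\Psi(D)-\Psi(E)\|=\sqrt2\,r/\pi>\epsilon/7$. ∎

### A.4 Several Parameters

*Proof of Theorem 13.* Put $q=\lceil5/\epsilon\rceil$ and $r=1/q$. Direct sums of interleavings are interleavings. So if $d_I(M,N)\ge\epsilon$, the multisets of staircases in $M$ and $N$ are not $4r$-matched for $\rho$.

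**Part (i).** The staircases generated by $0$ and by $\epsilon\mathbf 1$ give the upper bound.

For the lower bound, let $f_U(x)=\min\{s\in\mathbb R:x+s\mathbf 1\in U\}$. This function is $1$-Lipschitz, and $f_U(x+s\mathbf 1)=f_U(x)-s$. Let $\Gamma$ be the set of points of $r\mathbb Z^n\cap[0,1]^n$ that have a zero coordinate, and put $F(U)=(f_U(x))_{x\in\Gamma}$. We claim that
$$|F(U)-F(V)|\le\rho(U,V)\le|F(U)-F(V)|+r. \tag{A.10}$$
The first inequality follows from the definitions. For the second, translate a generator $u$ of $U$ along $\mathbf 1$ until its least coordinate is zero. The resulting point is within $r/2$ of $\Gamma$. The function $f_V-f_U$ is $2$-Lipschitz and invariant along $\mathbf 1$, and $f_U(u)\le0$. Hence $f_V(u)\le|F(U)-F(V)|+r$. Exchanging $U$ and $V$ proves (A.10).

Let $\psi(U)$ be the indicator of the unit cube in $\mathbb R^\Gamma$ centered at $F(U)/r$. By (A.10), two such cubes are disjoint when $\rho(U,V)>2r$. Lemma 15 and integrality give $\|\psi(M)-\psi(N)\|_p\ge1$ whenever $d_I(M,N)\ge\epsilon$.

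Put $K=q\,\#\Gamma\le nq(q+1)^{n-1}$. Since $\alpha p\le1$,
$$\|\psi(U)-\psi(V)\|_p^p\le2\min\{1,K\rho(U,V)\}\le2\big(K\rho(U,V)\big)^{\alpha p}.$$
Thus $\psi/(2K^\alpha)$ is $\alpha$-stable, and its separation is at least $c\,\epsilon^{n\alpha}$.

**Lower bound in (ii).** Let $\mathcal N$ be the set of staircases with generators in $r\mathbb Z^n\cap[0,1]^n$. Rounding generators shows that every staircase is within $r$ of a member of $\mathcal N$. Each member is determined by its trace on this finite grid. Each two-dimensional slice of the trace is described by a lattice path with $2(q+1)$ steps. Hence $K':=\#\mathcal N\le4^{(q+1)^{n-1}}$.

Define
$$h(U)=\big(\max\{2r-\rho(U,V),0\}\big)_{V\in\mathcal N},\qquad\psi(U)=h(U)/\|h(U)\|_1 .$$
Since $\|h(U)\|_1\ge r$ and $\rho\le1$,
$$\|\psi(U)-\psi(U')\|_p\le\frac2r\|h(U)-h(U')\|_1\le2qK'\rho(U,U')^\alpha .$$
The probability vectors $\psi(U)$ and $\psi(U')$ have disjoint supports when $\rho(U,U')>4r$. By Lemma 15, $d_I(M,N)\ge\epsilon$ implies $\|\psi(M)-\psi(N)\|_p\ge1/K'$. Therefore
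$$S^{(n)}_{p,\alpha}(\epsilon)\ge\frac1{2qK'^2}\ge\exp(-C\epsilon^{1-n}).$$

**Upper bound in (ii).** By the pigeonhole principle, at least $(20\epsilon)^{1-n}/n$ points of $10\epsilon\mathbb Z^n\cap[0,\frac12]^n$ have the same coordinate sum. For small $\epsilon$, choose among them $2\ell$ distinct points $z_1^\pm,\dots,z_\ell^\pm$, with $\ell\ge2$ and $\ell\ge c\,\epsilon^{1-n}$. For any two distinct chosen points $z,z'$, some coordinate of $z'-z$ is at least $10\epsilon$.

For $y\in[0,8\epsilon]^\ell$, let $U_y$ be the staircase with generators
$$z_i^++y_i\mathbf 1\quad\text{and}\quad z_i^-+(8\epsilon-y_i)\mathbf 1,\qquad1\le i\le\ell .$$
Then $\rho(U_y,U_{y'})\le|y-y'|$. In the other direction, for $0\le s<\epsilon$,
$$U_y+s\mathbf 1\subset U_{y'}\quad\Longrightarrow\quad|y-y'|\le s. \tag{A.11}$$
To see this, note that a shifted generator of $U_y$ has the form $z+t\mathbf 1$ with $t<9\epsilon$. The only generator of $U_{y'}$ that it can dominate is the one based at the same point $z$. The points $z_i^+$ then give $y_i'\le y_i+s$, and the points $z_i^-$ give $y_i\le y_i'+s$.

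Let $\Phi$ be $\alpha$-stable, and apply Lemma 14 to $y\mapsto\Phi(U_y)$ with $k=2$. Since $\alpha>1/p$, its second error term tends to zero as $J\to\infty$. For large $J$ we obtain $A,B,D,E$ such that the modules $M=\bigoplus_{y\in D}\mathbb I[U_y]$ and $N=\bigoplus_{y\in E}\mathbb I[U_y]$ satisfy
$$\|\Phi(M)-\Phi(N)\|_p\le2\cdot2^{-\ell(1-1/p)}.$$
For small $\epsilon$, this is at most $\exp(-c'\epsilon^{1-n})$.

It remains to prove that $d_I(M,N)\ge\epsilon$. Suppose that $f:M\to N[s]$ is part of an $s$-interleaving with $s<\epsilon$. The structure map $M(\mathbf 1)\to M((1+2s)\mathbf 1)$ is an isomorphism, so $f$ is injective at $\mathbf 1$.

Take summands of $M$ and $N$ indexed by $y\in A$ and $y'\in B$. Since $|y-y'|\ge\epsilon$, (A.11) provides a generator $u$ of $U_y$ with $u+s\mathbf 1\notin U_{y'}$. The component of $f$ between these summands vanishes at $u$. By naturality it also vanishes at $\mathbf 1$, because the structure map of $\mathbb I[U_y]$ from $u$ to $\mathbf 1$ is surjective.

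At $\mathbf 1$, the map $f$ therefore sends the $(J+1)$-dimensional span of the summands of $M$ indexed in $A$ into the $J$-dimensional span of the summands of $N$ indexed in $A$. This contradicts injectivity. ∎
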